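\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\1{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A short proof of the hitting-time formula for reversible consensus protocols with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time consensus with an irreducible, aperiodic, reversible update matrix and zero-mean i.i.d.\ noise of arbitrary finite covariance. Jadbabaie and Olshevsky expressed the weighted steady-state disagreement of this system through hitting times of the two-step Markov chain. We give a short proof of their theorem in full: written in terms of hitting times, the contributions of successive noise vectors telescope. The proof quotes only the convergence theorem for finite Markov chains, and it also gives the disagreement at every finite time.
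\end{abstract}

\section{Introduction}

Repeated local averaging is a basic way for a network of agents to agree on a value, and many protocols for distributed control and estimation are built on it. When the agents carry out their updates imprecisely, their values evolve as
\begin{equation}\label{noisy}
x(t+1)=Px(t)+w(t),
\end{equation}
with $P$ a stochastic matrix and $w(t)$ a random disturbance. Exact agreement is then generally lost, and one asks how far apart the agents remain in the long run.

For an irreducible, aperiodic, reversible $P$ and zero-mean i.i.d.\ noise, Jadbabaie and Olshevsky \cite{JO} answered this question with an exact formula involving the stationary distribution of $P$ and the hitting times of $P^2$. From it they obtained scaling laws on many graphs and an analysis of noisy formation control. Their proof depends on an auxiliary matrix for which they report having no intuitive explanation. The purpose of this paper is to derive the formula directly.

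\subsection{Literature review}

Xiao, Boyd, and Kim \cite{XBK} computed the steady-state disagreement from the eigenvalues of $P$, for symmetric $P$ and uncorrelated noises of equal variance. Continuous-time counterparts appear in \cite{BJMP,PB}. Lovisari, Garin, and Zampieri \cite{LGZ} used the Green (or fundamental) matrix of $P^2$ to obtain bounds in terms of effective resistance for reversible $P$. Yonaiyama and Sato \cite{YS} have since given bounds of this type for nonreversible chains.

The formula we prove is Theorem~1 of \cite{JO}. That paper is the closest to ours and contains the only proof of the full statement known to us. The recent work of Xu et al.\ \cite{Xu} quotes the formula in the case of identity covariance and converts it into a spectral expression.

The tools we use are old. Lemma~\ref{step} below is the classical first-step equation for hitting times, which is also used in \cite{JO}; we prove it by the argument of Kemeny and Snell \cite[Sec.~4.4]{KS}. Expanding the state in past noises, and using reversibility to pass from $P$ to $P^2$, are steps we share with \cite{JO}. Telescoping a solution of Poisson's equation is a standard device \cite[Ch.~17]{MT}, as is the related computation of occupation times from generalized inverses \cite{Hunter}.

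\subsection{Our contributions}

We observe that, if the first-step equation is applied to each past noise separately, the disagreement at time $t$ becomes a finite telescoping sum. The two ends of this sum yield the two terms in the formula of \cite{JO}.

This removes most of the original proof. We need no limiting covariance matrix, infinite series, eigenvalue estimate, or auxiliary matrix, and we solve no singular linear system. The same computation gives an exact expression for the disagreement at finite times, which does not appear in \cite{JO}.

\subsection{The organization of this paper}

Section~\ref{main} states the result, proves it, and compares the proof with earlier arguments. Section~\ref{examples} works out two small examples, and Section~\ref{conclusion} concludes.

\section{Disagreement in noisy consensus}\label{main}

We first fix the setting, using the notation of \cite{JO}. {\em Throughout, $P$ is an $n\times n$ stochastic matrix which is irreducible and aperiodic.} The one result we quote is the convergence theorem \cite[Chs.~1 and~4]{LPW}: there is a probability vector $\pi$ with positive entries such that $\pi^TP=\pi^T$ and
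\begin{equation}\label{conv}
\lim_{t\to\infty}P^t=J,\qquad\text{where } J:=\1\pi^T .
\end{equation}
Here $\1$ is the all-ones vector. Put $D_\pi:={\rm diag}(\pi_1,\ldots,\pi_n)$. We call $P$ {\em reversible} if $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$, that is, if $P^TD_\pi=D_\pi P$.

The vectors $w(0),w(1),\ldots$ in Eq.~(\ref{noisy}) are i.i.d.\ with mean zero and finite covariance matrix $\Sigma_w$, which may be nondiagonal or singular. The initial state $x(0)$ is any fixed vector or, more generally, any square-integrable random vector independent of the noise.

The disagreement within a vector $y\in\R^n$ is its variance under $\pi$,
\[
V(y):=\sum_{i=1}^n\pi_i\,(y_i-\pi^Ty)^2=y^TD_\pi(I-J)y ,
\]
where the equality holds because $D_\pi J=\pi\pi^T$. The weighted disagreement at time $t$ and in steady state are
\[
\delta(t):=E[V(x(t))],\qquad
\delta_{\rm ss}:=\limsup_{t\to\infty}\delta(t).
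\]

Finally, $H_{P^2}(i\to j)$ is the expected number of steps that the chain with transition matrix $P^2$ takes to reach $j$ from $i$; it is zero when $i=j$. These numbers form the matrix $H_{P^2}$.

\begin{theorem}[The Hitting-Time Formula of \cite{JO}]\label{mainthm}
In the setting above, suppose that $P$ is reversible. Then $\delta(t)$ converges, and
\[
\delta_{\rm ss}=\pi^TH_{P^2}D_\pi\Sigma_wD_\pi\1-\Tr(H_{P^2}D_\pi\Sigma_wD_\pi).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{mainthm}}

The idea is as follows. A noise vector which has been averaged $k$ times affects the disagreement through the matrix $P^{2k}(I-J)$. Hitting times let us factor $P^2-I$ out of $I-J$, after which the sum over $k$ collapses.

We abbreviate $H:=H_{P^2}$ and $D:=D_\pi$, and start with the factorization.

\begin{lemma}[The First-Step Equation]\label{step}
\[
I-J=(P^2-I)HD .
\]
\end{lemma}

\begin{proof}
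By Eq.~(\ref{conv}), some power $(P^2)^m$ has all entries at least some $\epsilon>0$, so $H_{ij}\le m/\epsilon<\infty$. For $i\ne j$, conditioning on the first step gives $H_{ij}=1+[P^2H]_{ij}$. In other words,
\[
A:=\1\1^T+(P^2-I)H
\]
is diagonal. Since $\pi^TP^2=\pi^T$, we have $\pi^TA=\1^T$, and so $\pi_jA_{jj}=1$ for all $j$. Hence $I=AD=J+(P^2-I)HD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Iterating Eq.~(\ref{noisy}) gives
\[
x(t)=P^tx(0)+\sum_{k=0}^{t-1}P^kw(t-1-k).
\]
The terms are independent and the noises have mean zero, so the cross terms in the quadratic form $V(x(t))$ have mean zero. Writing $w$ for a vector distributed as $w(0)$, we get
\begin{equation}\label{split}
\delta(t)=E[V(P^tx(0))]+\sum_{k=0}^{t-1}E[V(P^kw)].
\end{equation}
Using first $P^TD=DP$ and $JP=PJ$, and then Lemma~\ref{step},
\begin{align}
V(P^kw)&=w^TDP^{2k}(I-J)w \nonumber\\
&=w^TD\,(P^{2k+2}-P^{2k})\,HDw. \label{key}
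\end{align}
The sum in Eq.~(\ref{split}) therefore telescopes. As $E[w^TDMw]=\Tr(M\Sigma_wD)$ for every matrix $M$, what remains is
\begin{equation}\label{finite}
\delta(t)=E[V(P^tx(0))]+\Tr\big((P^{2t}-I)HD\Sigma_wD\big).
\end{equation}
The right-hand side is a polynomial in the entries of $P^t$, so its limit is found by replacing $P^t$ and $P^{2t}$ with $J=\1\pi^T$. The first term becomes zero because $Jx(0)$ is a multiple of $\1$. The second becomes $\pi^THD\Sigma_wD\1-\Tr(HD\Sigma_wD)$.
\end{proof}

\subsection{Simplifications for uncorrelated noise}

Equation~(\ref{finite}) holds for every $t\ge0$ under the assumptions of Theorem~\ref{mainthm}. It is easiest to interpret when $x(0)=0$ and $\Sigma_w={\rm diag}(\sigma_1^2,\ldots,\sigma_n^2)$. Since $H$ has zero diagonal, it then reads
\[
\delta(t)=\sum_{i=1}^n\sigma_i^2\pi_i^2\sum_{j=1}^n[P^{2t}]_{ij}\,H_{P^2}(j\to i).
\]
To understand the inner sum, start the chain $P^2$ at node $i$ and run it for $t$ steps. The inner sum is the expected number of further steps it needs to be back at $i$. As $t$ grows the chain forgets its starting point and $[P^{2t}]_{ij}$ tends to $\pi_j$, which recovers Eq.~(2) of \cite{JO}.

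\subsection{Comparison with earlier arguments}

Nothing in this subsection is needed for the proof above.

\smallskip

\noindent{\bf The original proof.} The argument of \cite{JO} passes to the limit before hitting times enter. It shows that $P-J$ has spectral radius less than one, removes the initial condition, and constructs the limiting covariance as an infinite series. It then introduces
\[
\widehat\Sigma=\sum_{k=0}^\infty(P^{2k}-J)\Sigma_wD,
\]
checks that this matrix has trace $\delta_{\rm ss}$, and derives a linear equation for it. That equation is compared with the first-step equation, obtained there from the formula for mean return times. Finally, the null space of $I-P^2$ and a normalization are used to determine $\widehat\Sigma$. In our proof, the substitution in Eq.~(\ref{key}) replaces both the construction of the limit and its identification.

\smallskip

\noindent{\bf The fundamental matrix.} One can shorten the original proof by working, in the spirit of \cite{LGZ,YS}, with $Z=\sum_{k\ge0}(P^{2k}-J)$. One shows that the series converges and that $\delta_{\rm ss}=\Tr(Z\Sigma_wD)$. One then solves for $Z$ from $\pi^TZ=0$ and the classical identity $\pi_jH_{ij}=Z_{jj}-Z_{ij}$. This moves the identification step into that identity, which is proved from the first-step equation and a uniqueness argument in \cite[Sec.~4.4]{KS}, and from occupation measures in \cite[Sec.~2.2]{AF}. Our proof needs only the first-step equation. Indeed, the same telescoping gives $Z=(J-I)HD$, so the classical identity comes out as a consequence.

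\smallskip

\noindent{\bf Diagonalization.} One can also expand in a $\pi$-orthonormal eigenbasis of $P$ and sum a geometric series for each mode. This requires the spectral theorem and the location of the eigenvalues. The answer must afterwards be translated into hitting times, for instance through their spectral representation, which \cite{Xu} uses in the opposite direction. Our proof avoids both the change of basis and the translation.

\section{Examples}\label{examples}

The first example checks Eq.~(\ref{finite}) with correlated noise. The second shows that reversibility, which we used only in the first line of Eq.~(\ref{key}), cannot be dropped. In both, $x(0)=0$.

\medskip

\noindent{\bf Two nodes.} Let $P_{12}=P_{21}=p\in(0,1)$ and $\lambda=1-2p$. For $t\geq 1$, the off-diagonal entries of $P^{2t}$ equal $(1-\lambda^{2t})/2$. Thus $H_{12}=H_{21}=2/(1-\lambda^2)$, and Eq.~(\ref{finite}) gives
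\[
\delta(t)=\frac{1-\lambda^{2t}}{1-\lambda^2}\cdot\frac{E[(w_1-w_2)^2]}{4}.
\]
This agrees with a direct calculation: $V(x)=z^2/4$ for $z=x_1-x_2$, and $z(t+1)=\lambda z(t)+w_1(t)-w_2(t)$.

\medskip

\noindent{\bf The directed triangle.} Let $C$ be the matrix of a cyclic shift on three nodes, and take $P=(I+C)/2$ and $\Sigma_w=I$. This chain has uniform $\pi$ and is not reversible. From $P=(3J-C^2)/2$ we get $V(Py)=V(y)/4$ for all $y$. Equation~(\ref{split}) does not use reversibility, and with $E[V(w)]=2/3$ it gives $\delta_{\rm ss}=8/9$.

On the other hand, let $a$ and $b$ be the hitting times under $P^2=(I+2C+C^2)/4$ of the nodes one and two places ahead. They satisfy $a=1+a/4+b/4$ and $b=1+a/2+b/4$, so $a=16/7$ and $b=20/7$. The expression in Theorem~\ref{mainthm} is then $(a+b)/9=4/7$, which differs from $\delta_{\rm ss}$.

\section{Conclusion}\label{conclusion}

We have derived the formula of Jadbabaie and Olshevsky, under its original assumptions, from the first-step equation and one telescoping sum. The proof accounts for the form of the answer. Reversibility produces the square of $P$, hitting times supply the factorization of $I-J$, and the two terms are the two ends of the sum.

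The argument depends on weighting the nodes by $\pi$, since this is what allows $P^T$ to be exchanged for $P$. It therefore does not settle the questions raised in \cite{JO} about unweighted disagreement and nonreversible chains.

\end{document}
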